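\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Scalar-Parameterized Prosumer Markets:\\
Allocation Uniqueness Without Concavity and\\
Exact Welfare Loss Under a Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prosumers in a uniform-price market can express both demand and supply through one scalar-parameterized function. For this mechanism, Alawad, Zaman, Alshehri and Ba\c{s}ar showed that a Nash equilibrium is unique and solves a modified welfare program, assuming strictly concave utilities and two further curvature conditions. In this paper, we remove all three requirements. For arbitrary strictly increasing utilities, the allocation at any pure Nash equilibrium is the unique global solution of that program, and for differentiable utilities the bids are unique as well. We then give a necessary and sufficient condition for existence, which is checked at the solution of one convex program. Furthermore, when no prosumer can cover the inelastic demand of all its rivals, we show that a lower bound $\gamma$ on the elasticity of marginal utilities guarantees existence if and only if $\gamma\ge2$. For $\gamma>2$, we determine the exact worst-case fraction of the gains from trade that is lost at equilibrium. It lies between $(\gamma-1)^{-2}$ and $(\gamma-1)^{-1}$. Finally, we apply the results to the case study of the earlier paper.
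\end{abstract}

\section{Introduction}\label{sec:intro}
A mechanism for allocating a divisible resource gives a useful prediction when its game has an equilibrium, when the outcome is unique, and when the welfare at that outcome can be compared with the optimum. These questions are well understood for the proportional allocation rule of \cite{kelly}, which loses at most a quarter of the welfare when utilities are concave \cite{jt04}. Tight bounds for a broader family of uniform-price rules were recently obtained in \cite{cfs}. The present paper studies the same questions in a market where each participant may end up as either a buyer or a seller.

\subsection{Bidding strategy: scalar parameters and modified welfare}
Scalar-parameterized supply functions were analyzed in \cite{jt11}, and were extended to capacity constraints in \cite{xu} and to power networks in \cite{lin}. In this line of work, the equilibrium allocation is identified with the solution of a welfare program in which costs or utilities are modified. The identification is made by matching first-order conditions, and so it relies on convexity. For two-sided markets with fixed roles, \cite{kv} related the efficiency to the curvature of marginal costs, and \cite{ndrio} proved existence, uniqueness and a welfare bound in the presence of capacities and inelastic demands.

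\subsection{Prosumer markets: known results}
For prosumers who bid linear functions, \cite{chen} characterized the equilibrium by a convex program and bounded the relative loss by $O(1/N)$ for $N$ prosumers with uniformly bounded data. The closest work to ours is \cite{source}, which introduced the mechanism studied here. Its main result \cite[Theorem~2]{source} states that a Nash equilibrium is unique and that its allocation solves a modified welfare program. It assumes that the utilities are twice continuously differentiable and strictly concave, that the modified utilities are strictly concave, and that a second-derivative inequality holds at the equilibrium. Bounding the welfare loss was left there as an open problem.

The difficulty in this mechanism is that a prosumer's payment is a concave function of the quantity it buys. Its payoff can therefore have several local maxima even when its utility is concave, and an equilibrium can fail to exist. Conditions that give existence and uniqueness together in aggregative games, such as those of \cite{ch}, cannot cover all such markets.

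\subsection{Objectives and contributions}
We work with the game of \cite{source}, allowing demands and capacities to differ across prosumers. All equilibria are in pure strategies.

First, we show that the conclusion of \cite[Theorem~2]{source} needs no curvature condition. Its statement about the allocation holds for all strictly increasing utilities, even though the program may be non-convex. This includes discontinuous utilities arising from start-up costs. Differentiability is used only to determine the price (Theorem~\ref{thm:unique}).

Second, for the same class of utilities we characterize existence. After two cases without equilibrium are excluded, one strictly concave program produces the only possible allocation, and $N$ equalities decide whether it is attained (Theorem~\ref{thm:exist}). This gives a sharp curvature threshold for existence (Corollary~\ref{cor:threshold}).

Third, we answer the question about the welfare loss. Above the threshold, we find the exact worst-case loss of gains from trade, for all demands and capacities that permit an equilibrium. At the threshold, all the gains can be lost (Theorem~\ref{thm:loss}).

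Several tools are borrowed. Global deviations have long been used in place of first-order conditions in Cournot markets with non-convex costs \cite{novshek}. Passing to a concave envelope is the ironing idea of \cite{myerson}, and convexification was used for approximate equilibria of aggregative games in \cite{liu}. The reduction to extremal utilities follows the pattern of \cite{jt04}. One step of the welfare analysis adapts the extension of Jensen's inequality to half convex functions \cite{cb}.

Section~\ref{sec:model} describes the market, and Section~\ref{sec:bench} the competitive benchmark. Section~\ref{sec:nash} treats uniqueness and existence, and Section~\ref{sec:loss} the welfare loss. Section~\ref{sec:case} contains the case study, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices.

\section{Bidding Mechanism and Market Model}\label{sec:model}
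There are $N\ge2$ prosumers, indexed by $i\in\mathcal N=\{1,\dots,N\}$. Prosumer $i$ has inelastic demand $d_i>0$ and supply capacity $s_i>0$. Its net purchase is $q_i\ge-s_i$, a negative value being a sale. We write
\[
D=\sum_{j}d_j,\qquad a_i=D-d_i ,
\]
so that $a_i$ is the inelastic demand of the rivals of $i$. The setting of \cite{source} is $d_i=d_{min}$ and $s_i=s_{max}$ for all $i$.

Each prosumer submits a number $\theta_i\in\mathbb R$. The quantities and the clearing price are
\begin{equation}\label{eq:mech}
q_i=d_i+\frac{\theta_i}{p},\qquad p=-\frac1D\sum_j\theta_j ,
\end{equation}
and prosumer $i$ receives the payoff $S_i(q_i)-pq_i$. We call $S_i$ its utility. It includes the cost of production.

\begin{assumption}\label{as:inc}
For every $i\in\mathcal N$, the function $S_i:[-s_i,\infty)\to\mathbb R$ is strictly increasing.
\end{assumption}

The set of feasible allocations is
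\[
\mathcal F=\Big\{\bm q\in\mathbb R^N:\ \sum_iq_i=0,\ \ q_i\ge-s_i\ \ \forall i\Big\}.
\]
Given the other bids, a bid of prosumer $i$ is \emph{permitted} if it results in $p>0$ and $q_i\ge-s_i$. A \emph{Nash equilibrium} of the resulting game $\mathcal G$ is a profile in which each bid is permitted and is optimal among the permitted bids. These are the restrictions used in the analysis of \cite[Section~IV and Appendix~D]{source}: the operator keeps the price positive, and each prosumer respects its own capacity. In particular, a deviating prosumer is not constrained by the capacities of its rivals.

Profiles of permitted bids correspond one-to-one to pairs $(\bm q,p)\in\mathcal F\times(0,\infty)$, through
\begin{equation}\label{eq:bids}
\theta_i=p\,(q_i-d_i).
\end{equation}
We therefore also refer to such a pair as an equilibrium.

\section{Perfect Competition and Gains from Trade}\label{sec:bench}
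The social welfare is $\mathcal W(\bm q)=\sum_iS_i(q_i)$. For smooth, strictly increasing and strictly concave utilities, price-taking prosumers reach its maximum over $\mathcal F$ \cite[Theorem~1]{source}. This maximum can have either sign, and it changes when constants are added to the utilities, although the game does not. We therefore measure welfare from the allocation without trade:
\begin{equation}\label{eq:gft}
G(\bm q)=\mathcal W(\bm q)-\mathcal W(\bm0),\qquad
G^*=\sup_{\bm q\in\mathcal F}G(\bm q).
\end{equation}
When $G^*>0$, the \emph{relative loss} at $\bm q$ is $1-G(\bm q)/G^*$.

\section{Strategic Prosumers and Nash Equilibrium}\label{sec:nash}
We begin by expressing the equilibrium conditions without derivatives.

\begin{lemma}\label{lem:br}
Suppose Assumption~\ref{as:inc} holds.
\begin{enumerate}
\item[(i)] If $s_i\ge a_i$ for some $i$, or if some $S_i$ is unbounded above, then $\mathcal G$ has no Nash equilibrium.
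\item[(ii)] If $s_i<a_i$ for all $i$, then $(\tilde{\bm q},p)\in\mathcal F\times(0,\infty)$ is a Nash equilibrium if and only if, for all $i$ and all $q\ge-s_i$,
\begin{equation}\label{eq:br}
\Big(1+\frac q{a_i}\Big)\big(S_i(q)-S_i(\tilde q_i)\big)\le p\,(q-\tilde q_i).
\end{equation}
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:br} for the proof. For an increasing function $S$ on $[-s_i,\infty)$, define
\begin{equation}\label{eq:T}
(T_iS)(q)=\Big(1+\frac q{a_i}\Big)S(q)-\frac1{a_i}\int_{d_i}^qS(t)\,dt .
\end{equation}
The modified welfare program of \cite{source} is
\begin{equation}\label{eq:mod}
\underset{\bm q\in\mathcal F}{\text{maximize}}\quad\sum_i(T_iS_i)(q_i).
\end{equation}
Under Assumption~\ref{as:inc}, its objective need not be concave or continuous. It nevertheless determines the equilibrium allocation.

\begin{theorem}\label{thm:unique}
Suppose Assumption~\ref{as:inc} holds, and let $(\tilde{\bm q},p)$ be a Nash equilibrium of $\mathcal G$. Then $\tilde{\bm q}$ is the unique global solution of \eqref{eq:mod}, so all equilibria have the same allocation. If some $S_i$ is differentiable at $\tilde q_i$ and $\tilde q_i>-s_i$, then the equilibrium itself is unique. In particular, $\mathcal G$ has at most one equilibrium when all utilities are differentiable.
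\end{theorem}

The proof, in Appendix~\ref{app:unique}, rests on an identity that converts \eqref{eq:br} into global optimality for \eqref{eq:mod}. A solution of \eqref{eq:mod} need not be an equilibrium allocation, so existence requires a separate argument. By Lemma~\ref{lem:br}, the next assumption is necessary for it.

\begin{assumption}\label{as:cap}
For every $i\in\mathcal N$, $s_i<a_i$.
\end{assumption}

Under this assumption, the payment of prosumer $i$ against fixed rival bids is linear in
\begin{equation}\label{eq:z}
z_i(q)=\frac q{a_i+q}.
\end{equation}
This is an increasing bijection from $[-s_i,\infty)$ onto the interval $I_i=[z_i(-s_i),1)$. Let $V_i=S_i\circ z_i^{-1}$. For bounded $S_i$, let $\hat V_i$ be the pointwise infimum of the affine functions that majorize $V_i$ on $I_i$, and put $\hat S_i=\hat V_i\circ z_i$. Thus $\hat S_i\ge S_i$ is the concave envelope of the utility, taken in the coordinate \eqref{eq:z}. Consider the program
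\begin{equation}\label{eq:iron}
\underset{\bm q\in\mathcal F}{\text{maximize}}\quad\sum_iR_i(q_i),\qquad R_i=T_i\hat S_i .
\end{equation}
We write $\partial$ for the set of supergradients of a concave function on its domain.

\begin{theorem}\label{thm:exist}
Suppose Assumptions~\ref{as:inc} and~\ref{as:cap} hold and all utilities are bounded.
\begin{enumerate}
\item[(i)] Each $R_i$ is continuous and strictly concave. Program \eqref{eq:iron} has a unique solution $\hat{\bm q}$, and its set of multipliers $P=\bigcap_i\partial R_i(\hat q_i)$ is a nonempty compact interval in $(0,\infty)$.
\item[(ii)] The game $\mathcal G$ has a Nash equilibrium if and only if
\begin{equation}\label{eq:contact}
\hat S_i(\hat q_i)=S_i(\hat q_i)\qquad\forall i\in\mathcal N .
\end{equation}
In that case, the set of equilibria is $\{\hat{\bm q}\}\times P$.
\item[(iii)] At any pair $(\hat{\bm q},p)$ with $p\in P$, the supremum of the gains available to prosumer $i$ from a deviation equals $\hat S_i(\hat q_i)-S_i(\hat q_i)$.
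\end{enumerate}
\end{theorem}

See Appendix~\ref{app:exist} for the proof. Lemma~\ref{lem:br}(i) and Theorem~\ref{thm:exist} together describe the equilibrium set for every profile of strictly increasing utilities. The interval $P$ can have positive length when utilities have kinks. For identical prosumers with $S_i=\min\{z_i,2z_i\}$, we have $\hat{\bm q}=\bm0$ and $P=[1/a_i,2/a_i]$. Hence differentiability cannot simply be omitted from the last statement of Theorem~\ref{thm:unique}.

We next ask how much curvature makes \eqref{eq:contact} automatic.

\begin{assumption}[curvature $\gamma$]\label{as:curv}
For every $i\in\mathcal N$, $S_i$ is continuously differentiable and $(a_i+q)^\gamma S_i'(q)$ is nonincreasing on $[-s_i,\infty)$.
\end{assumption}

For twice differentiable utilities with $S_i'>0$, this says that the elasticity $-(a_i+q)S_i''/S_i'$ is at least $\gamma$. The assumption becomes stronger as $\gamma$ increases. Assumption~2 of \cite{source} is its strict version with $\gamma=1$, and the further inequality in \cite[Theorem~2]{source} says that the elasticity is at least $1$ at the equilibrium.

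\begin{corollary}\label{cor:threshold}
Fix demands and capacities satisfying Assumption~\ref{as:cap}. If Assumptions~\ref{as:inc} and~\ref{as:curv} hold with $\gamma\ge2$, then $\mathcal G$ has exactly one Nash equilibrium. For every $\gamma<2$, there are bounded, smooth, strictly concave utilities satisfying Assumptions~\ref{as:inc} and~\ref{as:curv} for which $\mathcal G$ has none.
\end{corollary}

The proof is in Appendix~\ref{app:threshold}. It follows that the curvature conditions of \cite[Theorem~2]{source} do not guarantee existence, although one of them serves as an existence test in the case study of that paper.

\section{Welfare Loss at the Nash Equilibrium}\label{sec:loss}
We now compare the equilibrium with the benchmark \eqref{eq:gft}. Put
\begin{gather*}
A=\sum_ia_i,\quad \omega_i=\frac{a_i}A,\quad
\sigma_i=\frac{s_i}{a_i},\quad\sigma=\max_i\sigma_i,\\
k=\gamma-1,\qquad r=k/\gamma .
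\end{gather*}
For $\gamma>2$, define
\begin{align}
M_i(t,x)&=\omega_it^x+(1-\omega_i)\Big(\frac{1-\omega_it}{1-\omega_i}\Big)^x,\notag\\
\Lambda&=\max_{i}\ \sup_{1-\sigma_i\le t<1}\ \frac{1-M_i(t,r)^\gamma}{M_i(t,k)-1}.\label{eq:Lambda}
\end{align}
This number depends only on $\gamma$, the demands and the capacities. It is found by $N$ one-dimensional maximizations, and by a single one in the setting of \cite{source}.

\begin{theorem}\label{thm:loss}
Fix demands and capacities satisfying Assumption~\ref{as:cap}, and let $\gamma\ge2$. Let $L$ be the supremum of the relative loss at the Nash equilibrium, over all utilities that satisfy Assumptions~\ref{as:inc} and~\ref{as:curv} and have $G^*>0$. If $\gamma=2$, then $L=1$, and this value is attained. If $\gamma>2$, then
\begin{equation}\label{eq:exact}
L=\frac{\Lambda}{1+\Lambda},
\end{equation}
and
\begin{equation}\label{eq:sandwich}
\frac1{k^2}\ \le\ L\ \le\ \frac{1+k\sigma}{k(k+\sigma)}\ <\ \frac1k .
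\end{equation}
\end{theorem}

See Appendix~\ref{app:loss} for the proof. It shows that the worst case is approached by markets with a single seller. The extremal utilities are smooth and satisfy all the curvature conditions of \cite{source}, so those conditions alone guarantee no positive share of the gains from trade. In contrast, $\gamma=3$ guarantees more than half of them in every market satisfying Assumption~\ref{as:cap}. A fixed bound on the absolute curvature gives a value of $\gamma$ that grows with the market.

\begin{corollary}\label{cor:large}
Let $d_i=d$ and $s_i=s$ for all $i$. Suppose the utilities are strictly increasing and twice continuously differentiable, with $-S_i''\ge\alpha S_i'$ on $[-s,\infty)$ for some $\alpha>0$. If $\alpha((N-1)d-s)>2$, then $\mathcal G$ has exactly one Nash equilibrium, and its allocation satisfies
\[
G^*-G(\tilde{\bm q})\le\frac{1+\alpha s}{\big(\alpha((N-1)d-s)-1\big)^2}\;G^* .
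\]
\end{corollary}

For fixed $\alpha$, $d$ and $s$, the relative loss is thus $O(N^{-2})$, however much the utilities differ in scale. The proof is at the end of Appendix~\ref{app:loss}.

\section{Case Study}\label{sec:case}
We return to the family used in \cite[Section~V]{source}, with $N=11$, $d_i=d$, $s_i=s$ and
\begin{equation}\label{eq:exp}
S_i(q)=e^{-\beta_i/5}-e^{-b_iq},\qquad b_i=\frac{\beta_i}{5d}.
\end{equation}
Here $a_i=10d$, and the elasticity at $q$ is $b_i(10d+q)$.

First, the upper panels of Figs.~1 and~2 in \cite{source} have $\beta_i\ge2$ and $s\le d$. Assumption~\ref{as:curv} then holds with $\gamma=3.6$, and $\sigma\le0.1$. Each of these markets has exactly one equilibrium. By \eqref{eq:sandwich}, its relative loss is at most $1.26/7.02$, which is below $18\%$.

Second, the lower panel of Fig.~1 in \cite{source} has $d=1$, $\beta_i=0.5+0.1i$ and $s$ up to $4.5$. Existence was left undecided there for the larger capacities. Appendix~\ref{app:case} proves that no equilibrium exists for $2\le s\le4.5$. The welfare gap plotted on that range is therefore not the loss at an equilibrium.

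Third, take $d=s=1$ and $\beta_i=0.6$ for all $i$. The elasticity is at least $1.08$, so the curvature conditions of \cite[Theorem~2]{source} hold everywhere. By symmetry and Theorem~\ref{thm:unique}, an equilibrium would have $\tilde{\bm q}=\bm0$. The elasticity there is $1.2$, whereas an interior best response requires at least $2$; see \eqref{eq:soc}. Hence there is no equilibrium.

Finally, take $d=1$, $s=2$, $b_1=0.05$ and $b_i=0.4$ for $i\ge2$. Let $\tilde{\bm q}=(-2,0.2,\dots,0.2)$ and $p=0.408e^{-0.08}>0.37$. For $i\ge2$, the elasticity exceeds $2$ and $(1+\tilde q_i/10)S_i'(\tilde q_i)=p$, so the bid is optimal; see Appendix~\ref{app:threshold}. For $i=1$ and $x=q+2\ge0$, the left side of \eqref{eq:br} is
\[
(0.8+0.1x)\,e^{0.1}(1-e^{-0.05x})\le0.14\,e^{0.1}x\le px .
\]
This pair is therefore an equilibrium, and it is unique by Theorem~\ref{thm:unique}. The earlier theorem does not apply, because prosumer~1 has elasticity $0.4$ at $\tilde q_1$.

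\section{Conclusion and Future Directions}\label{sec:concl}
In the scalar-parameterized prosumer market, strict monotonicity of the utilities suffices for uniqueness of the equilibrium allocation, and existence can be decided from one convex program. Curvature matters for guaranteeing existence and efficiency. Under Assumption~\ref{as:cap}, an elasticity bound $\gamma$ guarantees an equilibrium exactly when $\gamma\ge2$, and also a positive share of the gains from trade exactly when $\gamma>2$. Our results concern pure equilibria in which a deviator respects only its own capacity. Natural next steps are to study rules that ration the rivals during a deviation, and markets in which storage links several periods.

\appendices

\section{Proof of Lemma~\ref{lem:br}}\label{app:br}
Fix $(\tilde{\bm q},p)\in\mathcal F\times(0,\infty)$, with bids $\tilde{\bm\theta}$, and fix $i$. By \eqref{eq:mech} and \eqref{eq:bids},
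\begin{equation}\label{eq:w}
w_i:=-\sum_{j\ne i}\tilde\theta_j=pD+\tilde\theta_i=p\,(a_i+\tilde q_i).
\end{equation}
By changing its bid, prosumer $i$ can produce any price $p'>0$. Since $w_i$ is unchanged, it then receives $q=w_i/p'-a_i$ and pays $p'q=w_i-p'a_i$.

Suppose $s_i\ge a_i$. For $p'\ge p$, the quantity $q$ lies between $\tilde q_i$ and $-a_i$, so the bid is permitted. The payoff is at least $S_i(-s_i)-w_i+p'a_i$, which tends to infinity with $p'$. Thus no pair is an equilibrium.

Suppose now that $s_j<a_j$ for all $j$. Then $w_i>0$, and the permitted bids of $i$ give exactly the quantities $q\in[-s_i,\infty)$, with payoff
\begin{equation}\label{eq:payoff}
S_i(q)-w_iz_i(q),\qquad z_i(q)=\frac q{a_i+q}<1 .
\end{equation}
If $S_i$ is unbounded above, so is this payoff. This completes (i). For (ii), use \eqref{eq:w} to obtain
\[
w_i\big(z_i(q)-z_i(\tilde q_i)\big)=\frac{p\,a_i(q-\tilde q_i)}{a_i+q}.
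\]
Since $a_i+q>0$, the quantity $\tilde q_i$ maximizes \eqref{eq:payoff} if and only if \eqref{eq:br} holds for all $q\ge-s_i$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
An increasing function $S$ is integrable on compact intervals. Expanding \eqref{eq:T} gives, for $q,x\ge-s_i$,
\begin{multline}\label{eq:identity}
(T_iS)(q)-(T_iS)(x)=\Big(1+\frac q{a_i}\Big)\big(S(q)-S(x)\big)\\
-\frac1{a_i}\int_x^q\big(S(t)-S(x)\big)\,dt .
\end{multline}
If $S$ is strictly increasing, the oriented integral is positive both for $q>x$ and for $q<x$.

Since an equilibrium exists, Lemma~\ref{lem:br} gives $s_i<a_i$ and \eqref{eq:br} for all $i$. Apply \eqref{eq:identity} with $S=S_i$ and $x=\tilde q_i$. For any $\bm q\in\mathcal F$,
\[
(T_iS_i)(q_i)-(T_iS_i)(\tilde q_i)\le p\,(q_i-\tilde q_i),
\]
with strict inequality when $q_i\ne\tilde q_i$. The right sides sum to zero. Therefore $\tilde{\bm q}$ is the unique global solution of \eqref{eq:mod}.

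The two sides of \eqref{eq:br} agree at $q=\tilde q_i$. If $S_i$ is differentiable there, comparing derivatives gives
\begin{equation}\label{eq:foc}
\Big(1+\frac{\tilde q_i}{a_i}\Big)S_i'(\tilde q_i)\le p,
\quad\text{with equality if }\tilde q_i>-s_i .
\end{equation}
In the case $\tilde q_i>-s_i$, the common allocation determines $p$, and \eqref{eq:bids} determines the bids. The last statement follows because some $i$ has $\tilde q_i\ge0>-s_i$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
Subscripts $+$ and $-$ denote right and left derivatives. At the left endpoint of a domain, the left derivative is set to $+\infty$, and the right derivative may also be $+\infty$.

\textbf{Properties of the Envelope:}
Let $B_i=\sup S_i$ and $z_0=z_i(-s_i)$. We have $V_i\le\hat V_i\le B_i$. As an infimum of affine functions, $\hat V_i$ is concave and upper semicontinuous. A finite concave function on $[z_0,1)$ is continuous in the interior and lower semicontinuous at $z_0$. Hence $\hat V_i$ is continuous on $I_i$.

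Fix $z\in I_i$ and $z'\in(z,1)$. By strict monotonicity, $\epsilon=(B_i-V_i(z'))/(z'-z_0)$ is positive. The affine function $x\mapsto B_i+\epsilon(x-z')$ is at least $V_i(z')$ on $[z_0,z']$ and at least $B_i$ on $[z',1)$. It therefore majorizes $V_i$, and so $\hat V_i(z)<B_i$. Since $\hat V_i(x)\to B_i$ as $x\uparrow1$, concavity gives $\hat V_{i,+}'(z)>0$.

\textbf{Strict Concavity of the Program:}
The function $\hat S_i$ is increasing, continuous, and locally Lipschitz on $(-s_i,\infty)$. Thus $R_i$ is continuous, and locally Lipschitz on the same interval. For $S=\hat S_i$, the integral in \eqref{eq:identity} is $o(|q-x|)$. Since $z_i'(q)=a_i/(a_i+q)^2$, we get
\begin{equation}\label{eq:Rprime}
R_{i,\pm}'(q)=\frac{\hat V_{i,\pm}'(z_i(q))}{a_i+q}.
\end{equation}
On $(-s_i,\infty)$, the numerator is positive and nonincreasing, and the denominator is positive and strictly increasing. So $R_{i,+}'$ is strictly decreasing, and $R_i$ is strictly concave. As $\mathcal F$ is compact and convex, \eqref{eq:iron} has a unique solution $\hat{\bm q}$. Equation \eqref{eq:Rprime} also gives
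\begin{equation}\label{eq:super}
p\in\partial R_i(q)\iff p\,(a_i+q)\in\partial\hat V_i(z_i(q)).
\end{equation}

\textbf{The Multipliers:}
We have $R_{i,+}'(\hat q_i)\le R_{j,-}'(\hat q_j)$ for all $i,j$. This is immediate if $i=j$ or $\hat q_j=-s_j$. Otherwise, a violation would allow us to improve $\hat{\bm q}$ by moving a small quantity from $j$ to $i$. Hence
\[
P=\Big[\max_iR_{i,+}'(\hat q_i),\ \min_jR_{j,-}'(\hat q_j)\Big]
\]
is nonempty. Its lower end is positive by \eqref{eq:Rprime}, and its upper end is finite because some $\hat q_j\ge0$. This proves (i).

Conversely, suppose $\bm q\in\mathcal F$ and $p\in\partial R_i(q_i)$ for all $i$. Summing the supergradient inequalities shows that $\bm q$ solves \eqref{eq:iron}. Thus $\bm q=\hat{\bm q}$ and $p\in P$.

\textbf{Correspondence with Nash Equilibria:}
Take $(\bm q,p)\in\mathcal F\times(0,\infty)$, and put $\zeta_i=z_i(q_i)$ and $w_i=p(a_i+q_i)$. By \eqref{eq:payoff}, the bid of $i$ is optimal if and only if the affine function
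\[
z\mapsto V_i(\zeta_i)+w_i(z-\zeta_i)
\]
majorizes $V_i$. An affine function majorizes $V_i$ if and only if it majorizes $\hat V_i$. The condition is therefore equivalent to
\[
\hat V_i(\zeta_i)=V_i(\zeta_i)\quad\text{and}\quad w_i\in\partial\hat V_i(\zeta_i).
\]
By \eqref{eq:super} and the previous step, the inclusions hold for all $i$ exactly when $\bm q=\hat{\bm q}$ and $p\in P$. The equalities are then \eqref{eq:contact}. This proves (ii).

For (iii), let $\bm q=\hat{\bm q}$ and $p\in P$. Since $V_i$ and $\hat V_i$ have the same affine majorants,
\[
\sup_{z\in I_i}\{V_i(z)-w_iz\}=\sup_{z\in I_i}\{\hat V_i(z)-w_iz\}
=\hat V_i(\zeta_i)-w_i\zeta_i .
\]
Subtracting the current payoff $V_i(\zeta_i)-w_i\zeta_i$ gives the claim. \hfill$\square$

\section{Proof of Corollary~\ref{cor:threshold}}\label{app:threshold}
For differentiable $S_i$, the chain rule gives
\begin{equation}\label{eq:Vprime}
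V_i'(z_i(q))=(a_i+q)^2S_i'(q)/a_i .
\end{equation}
If $\gamma\ge2$, this derivative is nonincreasing. Then $V_i$ is concave and lies below each of its tangents on the bounded interval $I_i$. So $S_i$ is bounded and $\hat S_i=S_i$. Theorem~\ref{thm:exist} gives existence, and Theorem~\ref{thm:unique} gives uniqueness. We also record that, for concave $V_i$, equality in \eqref{eq:foc} means $V_i'(z_i(\tilde q_i))=w_i$, which makes the bid of $i$ optimal.

If $\gamma<2$, choose $\delta$ with $\max\{1,\gamma\}<\delta<2$, and let
\[
S_i(q)=D^{1-\delta}-(a_i+q)^{1-\delta}.
\]
These utilities are bounded, smooth, strictly increasing and strictly concave, with constant elasticity $\delta$. By \eqref{eq:Vprime}, $V_i$ is strictly convex. Hence $V_i(z)-w_iz$ has no interior maximizer, and an equilibrium would have $\tilde q_i=-s_i$ for all $i$. This contradicts $\sum_i\tilde q_i=0$. \hfill$\square$

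\section{Proofs of Theorem~\ref{thm:loss} and Corollary~\ref{cor:large}}\label{app:loss}
We first find the worst utilities for a given equilibrium allocation, and then the worst allocation. The substitution $y_i=1+q_i/a_i$ maps $\mathcal F$ onto
\[
\mathcal Y=\Big\{\bm y:\ \sum_i\omega_iy_i=1,\ \ y_i\ge1-\sigma_i\ \ \forall i\Big\}.
\]
All coordinates are positive, and $\bm q=\bm0$ corresponds to $\bm y=\bm1$. Define
\begin{gather*}
\phi(t)=1+r(t-1)-t^r,\qquad \psi(t)=t^k-1-k(t-1),\\
f(x)=1-(1-x)^\gamma ,
\end{gather*}
and, for $\bm y\in\mathcal Y$,
\begin{align*}
\Phi(\bm y)&=\textstyle\sum_i\omega_i\phi(y_i)=1-\sum_i\omega_iy_i^r,\\
\Psi(\bm y)&=\textstyle\sum_i\omega_i\psi(y_i)=\sum_i\omega_iy_i^k-1 .
\end{align*}
Both $\phi$ and $\psi$ vanish at $1$ together with their derivatives. The function $\phi$ is strictly convex. So is $\psi$ when $\gamma>2$, while $\psi\equiv0$ when $\gamma=2$. We have $0\le\Phi<1$. The function $f$ is concave on $[0,1]$, with $f(0)=0$ and $f'(0)=\gamma$.

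\textbf{Bounds at a Given Allocation:}
Let $(\tilde{\bm q},p)$ be the equilibrium, and let $\tilde{\bm y}$ correspond to $\tilde{\bm q}$. Write $y=1+q/a_i$. By \eqref{eq:foc} and Assumption~\ref{as:curv}, we have $S_i'(q)\le p\,\tilde y_i^{\,k}y^{-\gamma}$ for $q\ge\tilde q_i$. If $-s_i\le q<\tilde q_i$, then \eqref{eq:foc} is an equality, and the reverse inequality holds. Integration gives, in both cases,
\begin{equation}\label{eq:power}
S_i(q)-S_i(\tilde q_i)\le\frac{p\,a_i}k\Big(1-\big(\tilde y_i/y\big)^k\Big).
\end{equation}
Setting $q=0$ and summing over $i$ yields
\begin{equation}\label{eq:gain}
G(\tilde{\bm q})\ge\frac{pA}k\,\Psi(\tilde{\bm y}).
\end{equation}
For any $\bm y\in\mathcal Y$, H\"older's inequality with exponents $\gamma$ and $1/r$ gives
\[
\sum_i\omega_i\tilde y_i^{\,r}\le
\Big(\sum_i\omega_i(\tilde y_i/y_i)^k\Big)^{1/\gamma}\Big(\sum_i\omega_iy_i\Big)^{r}.
\]
The last factor is $1$, so $\sum_i\omega_i(\tilde y_i/y_i)^k\ge(1-\Phi(\tilde{\bm y}))^\gamma$. Summing \eqref{eq:power} at an arbitrary feasible allocation now yields
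\begin{equation}\label{eq:lossbound}
G^*-G(\tilde{\bm q})\le\frac{pA}k\,f(\Phi(\tilde{\bm y})).
\end{equation}
In particular, $G^*>0$ implies $\tilde{\bm y}\ne\bm1$.

\textbf{Utilities Attaining Both Bounds:}
Given any $\tilde{\bm y}\in\mathcal Y\setminus\{\bm1\}$ and $p>0$, let
\[
S_i(q)=c_i-\frac{p\,a_i}k\Big(\frac{\tilde y_i}{1+q/a_i}\Big)^k ,
\]
with $c_i$ chosen so that $S_i(d_i)=0$. These utilities are strictly increasing, have constant elasticity $\gamma$, and satisfy \eqref{eq:foc} with equality. By Appendix~\ref{app:threshold}, $(\tilde{\bm q},p)$ is their equilibrium. Inequalities \eqref{eq:power} and \eqref{eq:gain} hold with equality.

Put $m=\sum_j\omega_j\tilde y_j^{\,r}\le1$ and $y_i^*=\tilde y_i^{\,r}/m$. Then $y_i^*\ge\min\{\tilde y_i,1\}\ge1-\sigma_i$, so $\bm y^*\in\mathcal Y$. Moreover, $\sum_i\omega_i(\tilde y_i/y_i^*)^k=m^\gamma$. Hence \eqref{eq:lossbound} also holds with equality, and $G^*>0$.

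For $\gamma=2$, these utilities have $G(\tilde{\bm q})=0$. Since \eqref{eq:gain} gives $G(\tilde{\bm q})\ge0$ in every market of the class, $L=1$. From now on let $\gamma>2$. The two steps above show that \eqref{eq:exact} will follow from
\begin{equation}\label{eq:finite}
\sup_{\bm y\in\mathcal Y\setminus\{\bm1\}}\frac{f(\Phi(\bm y))}{\Psi(\bm y)}=\Lambda .
\end{equation}

\textbf{Reduction to a Single Seller:}
For $t\in[1-\sigma_j,1)$, let $\bm y^{j,t}\in\mathcal Y$ have $j$th coordinate $t$ and all other coordinates $(1-\omega_jt)/(1-\omega_j)$. The ratio in \eqref{eq:finite} at $\bm y^{j,t}$ is the ratio in \eqref{eq:Lambda}. So the supremum is at least $\Lambda$. By Taylor expansion at $1$,
\begin{equation}\label{eq:limit}
\lim_{t\uparrow1}\frac{\Phi(\bm y^{j,t})}{\Psi(\bm y^{j,t})}
=\frac{\phi''(1)}{\psi''(1)}=\frac1{\gamma(k^2-1)}.
\end{equation}

For the reverse inequality, fix $\bm y\in\mathcal Y\setminus\{\bm1\}$. The set of sellers $J=\{j:y_j<1\}$ is a nonempty proper subset of $\mathcal N$. Let
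\[
\lambda=\max_{j\in J}\ \sup_{y_j\le t<1}\frac{\Phi(\bm y^{j,t})}{\Psi(\bm y^{j,t})}.
\]
By continuity and \eqref{eq:limit}, $\lambda$ is finite and at least $\phi''(1)/\psi''(1)$. We claim that
\begin{equation}\label{eq:half}
\Phi(\bm y)\le\lambda\Psi(\bm y).
\end{equation}
The argument for this claim is adapted from \cite{cb}.

The ratio $\phi''/\psi''$ is a positive multiple of $t^{r-k}$, and so it decreases. Therefore $g=\lambda\psi-\phi$ is convex on $[1,\infty)$. Since $g(1)=0$, the function $\kappa(u)=g(1+u)/u$ is nondecreasing for $u>0$. Put
\[
e_j=\omega_j(1-y_j),\qquad E=\sum_{j\in J}e_j,\qquad\Omega=\sum_{i\notin J}\omega_i .
\]
For $j\in J$, the definition of $\lambda$ at $t=y_j$ gives
\[
\omega_jg(y_j)+(1-\omega_j)\,g\Big(1+\frac{e_j}{1-\omega_j}\Big)\ge0 .
\]
Because $e_j\le E$ and $1-\omega_j\ge\Omega$, it follows that
\[
\omega_jg(y_j)\ge-e_j\,\kappa\Big(\frac{e_j}{1-\omega_j}\Big)\ge-e_j\,\kappa(E/\Omega).
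\]
The coordinates outside $J$ lie in $[1,\infty)$ and have weighted mean $1+E/\Omega$. By Jensen's inequality,
\[
\sum_{i\notin J}\omega_ig(y_i)\ge\Omega\,g(1+E/\Omega)=E\,\kappa(E/\Omega).
\]
Adding these bounds gives $\sum_i\omega_ig(y_i)\ge0$, which is \eqref{eq:half}.

Next, let $j\in J$ and $y_j\le t<1$. Jensen's inequality applied to the coordinates other than $j$ gives $\Phi(\bm y^{j,y_j})\le\Phi(\bm y)$. The point $\bm y^{j,t}$ lies on the segment from $\bm1$ to $\bm y^{j,y_j}$, so convexity gives $0<\Phi(\bm y^{j,t})\le\Phi(\bm y)$. Since $f(x)/x$ is nonincreasing,
\[
\frac{f(\Phi(\bm y))}{\Phi(\bm y)}\cdot\frac{\Phi(\bm y^{j,t})}{\Psi(\bm y^{j,t})}
\le\frac{f(\Phi(\bm y^{j,t}))}{\Psi(\bm y^{j,t})}\le\Lambda .
\]
Take the supremum over $j$ and $t$, and use \eqref{eq:half}:
\[
\frac{f(\Phi(\bm y))}{\Psi(\bm y)}\le\lambda\,\frac{f(\Phi(\bm y))}{\Phi(\bm y)}\le\Lambda .
\]
This proves \eqref{eq:finite}, and hence \eqref{eq:exact}.

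\textbf{Closed-Form Bounds:}
From \eqref{eq:limit} and $f'(0)=\gamma$, we get $\Lambda\ge1/(k^2-1)$. For the upper bound, we show that
\begin{equation}\label{eq:pointwise}
(k^2-1)\gamma\,\phi(t)\le(1+k\sigma)\,\psi(t)\qquad\forall t\ge1-\sigma .
\end{equation}
The function $\psi-(k^2-1)\gamma\phi$ vanishes at $1$ with its derivative. Its second derivative is $k(k-1)(t^{k-2}-t^{r-2})$, which is nonnegative for $t\ge1$. This gives \eqref{eq:pointwise} for $t\ge1$.

To treat $t<1$, consider on $(0,\infty)$ the function
\begin{align*}
H(t)&=\big(1+k(1-t)\big)\psi(t)-(k^2-1)\gamma\,\phi(t)\\
&=(k^2-1)\gamma\,t^r-k(k^2+2k-1)\,t\\
&\qquad+\gamma\,t^k+k^2t^2-k\,t^{k+1}.
\end{align*}
The first expression shows that $H(1)=H'(1)=H''(1)=0$. We use Descartes' rule for real exponents \cite{laguerre,jameson}: the number of positive zeros of a nonzero finite sum $\sum_nc_nt^{\nu_n}$, counted with multiplicity, is at most the number of sign changes of its coefficients, ordered by exponent. Here $r<1$, and both $k$ and $2$ lie in $(1,k+1)$, so there are exactly three sign changes. Thus $1$ is the only positive zero of $H$. Since $H>0$ near $0$, it is positive on $(0,1)$. As $1-t\le\sigma$, this gives \eqref{eq:pointwise} for $t<1$.

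By \eqref{eq:pointwise} and $f(x)\le\gamma x$, every ratio in \eqref{eq:finite} is at most $(1+k\sigma)/(k^2-1)$. Substituting the two bounds on $\Lambda$ in \eqref{eq:exact} gives the first two inequalities of \eqref{eq:sandwich}. The third is equivalent to $(k-1)(1-\sigma)>0$. \hfill$\square$

\textbf{Proof of Corollary~\ref{cor:large}:}
Put $a=(N-1)d$ and $\gamma=\alpha(a-s)>2$. Then $s<a$. For $q\ge-s$,
\[
\gamma S_i'(q)+(a+q)S_i''(q)\le\big(\gamma-\alpha(a+q)\big)S_i'(q)\le0,
\]
so Assumption~\ref{as:curv} holds. Corollary~\ref{cor:threshold} gives existence and uniqueness. Since $k\sigma\le\alpha s$, \eqref{eq:sandwich} gives $L\le(1+\alpha s)/k^2$, which is the claim when $G^*>0$. If $G^*=0$, then $G(\tilde{\bm q})=0$ by \eqref{eq:gain}. \hfill$\square$

\section{Nonexistence in the Case Study}\label{app:case}
Let $d=1$ and $s<10$ in \eqref{eq:exp}, and suppose $(\tilde{\bm q},p)$ is an equilibrium. Put $m_i(q)=b_i(1+q/10)e^{-b_iq}$. By \eqref{eq:foc}, $m_i(\tilde q_i)\le p$, with equality if $\tilde q_i>-s$. In the latter case, $V_i''\le0$ at $z_i(\tilde q_i)$, which by \eqref{eq:Vprime} means
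\begin{equation}\label{eq:soc}
b_i(10+\tilde q_i)\ge2 .
\end{equation}
Now let $b_i=0.1+0.02i$ and $2\le s\le4.5$. Since $b_4=0.18$, either $\tilde q_4=-s$ or $\tilde q_4\ge10/9$.

Suppose $\tilde q_4=-s$. The function $m_4$ is log-concave, with $m_4(-2)>0.206$ and $m_4(-4.5)>0.222$. Hence $p\ge m_4(-s)>0.2$. For $q\ge0$, we have $m_i(q)\le b_ie^{-(b_i-0.1)q}$. If $i\le5$ and $\tilde q_i>-s$, then \eqref{eq:soc} gives $\tilde q_i\ge0$, and so $p\le b_i\le0.2$, which is impossible. Prosumers $1,\dots,5$ therefore sell $5s\ge10$ in total. For $i\ge6$, the same estimate gives $\tilde q_i\le\ln(5b_i)/(b_i-0.1)$. These six bounds are less than $0.80$, $1.31$, $1.65$, $1.88$, $2.03$ and $2.14$, which sum to $9.81$. Thus $\sum_i\tilde q_i<0$, a contradiction.

Suppose instead that $\tilde q_4\ge10/9$. Since $m_4$ decreases on $[0,\infty)$,
\[
p\le m_4(10/9)=0.2\,e^{-0.2}<0.164 .
\]
For $i\ge5$, the function $m_i$ decreases on $[-4.5,\infty)$. As $be^{-1.8b}$ increases on $[0.2,0.32]$, we also have $m_i(1.8)\ge0.236\,e^{-0.36}>0.164$. Hence $\tilde q_i>1.8$ for these seven prosumers, and
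\[
\sum_i\tilde q_i>7(1.8)+\tfrac{10}9-3(4.5)>0,
\]
again a contradiction. \hfill$\square$

\end{document}
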